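# Is Fairness Free? Minimax Tests for the Welfare Price of Statistical Parity in Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the smallest welfare price of conditional statistical parity that can be distinguished from zero, where the price is integrated over a range of treatment costs. There are two groups, bounded outcomes, and $d$ covariates, of which $q\le d-2$ are legitimate factors. The conditional average treatment effect (CATE) and the covariate densities are unknown and $s$-Hölder with $s>1$. If the CATE crosses every cost level with slope bounded away from zero, the minimax detection boundary is $n^{-2r}+\varepsilon^2$, where
$$
r=\min\left\{\frac{2s}{4s+q+1},\ \frac{8s-4}{8s+2d+q+1},\ \frac{s^2}{2s+d}\right\}
$$
and $\varepsilon$ bounds the product of the sup-norm nuisance errors. A doubly robust higher-order test attains it. Without the crossing condition, the exponent $r$ falls to $s/(2s+d)$, that of estimating the entire CATE.

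## 1. Introduction

A policymaker who considers a fairness requirement will first want to know whether it costs any welfare. Kim and Zubizarreta (2023) studied this trade-off through a CATE estimator with constraints on group means. Their regret bound charges a welfare loss to each binding constraint. They also pointed out that parity of means does not pass to the thresholded policy, and left distributional constraints for future work.

This paper asks how well data can reveal whether there is a trade-off at all. Parity is free at every treatment cost exactly when the CATE has the same distribution in both groups, given the legitimate factors. The two CATE functions may still be very different, since they only have to be rearrangements of each other. We thus face a test of conditional independence between the sensitive feature and a variable that is never observed.

### 1.1 Related Work

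Optimal rules under conditional parity use group-specific thresholds (Corbett-Davies et al., 2017). Under squared loss, the price of parity is a Wasserstein distance (Chzhen et al., 2020; Le Gouic et al., 2020), and Gaucher et al. (2023) link this solution to thresholded rules. Inference for that distance is available when the scores are observed (del Barrio et al., 2019). Liu et al. (2026) develop asymptotic inference for fairness–accuracy frontiers.

The closest statistical work concerns functionals of the distribution of the CATE (Chernozhukov et al., 2018; Munch and Gerds, 2026). Chen and Gao (2025) obtain the minimax rate $n^{-s/(2s+1)}$ for the share above one regular threshold, under smoothness conditions that they weaken by debiasing. Chen et al. (2025) give root-$n$ inference for optimal welfare when the CATE is estimated faster than $n^{-1/4}$.

Classical tests address whether a regression function or a CATE is zero or constant (Ingster and Suslina, 2003; Crump et al., 2008). Gao (2018) tests equality of categorical distributions up to relabeling. We know of no published minimax separation rate for equality of two regression functions up to rearrangement.

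Our proofs borrow four devices:

- truncated higher-order expansions (Kerkyacharian and Picard, 1996; Robins et al., 2008);
- random-sign priors (Ingster and Suslina, 2003);
- moment matching (Lepski et al., 1999);
- correlated perturbations of the nuisance functions (Robins et al., 2009).

### 1.2 Contribution

We solve the testing problem, up to logarithms, for every $s>1$ and $0\le q\le d-2$ under Assumptions (A1)–(A3) below. Theorem 3.3 gives the test and Theorem 4.1 the matching lower bound.

The boundary has three regimes. For unconditional parity in a randomized trial with sufficiently large $s$, a price of order $n^{-4s/(4s+1)}$ is detectable. This is far below the $n^{-1/2}$ accuracy with which welfare itself can be estimated. In all three regimes the exponent is strictly larger than that of CATE estimation. Theorem 4.2 shows that this polynomial gain disappears if the crossing condition is dropped.

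The lower bounds require priors under which fairness is *exactly* free. We construct them from measure-preserving maps of the covariates, including incompressible flows.

## 2. Setup and Framework

### 2.1 Heterogeneous Treatment Effects and Policy Learning

We observe $n$ independent copies of $(Y,A,S,X)$. The outcome satisfies $|Y|\le1$, and the treatment $A$ and the sensitive feature $S$ are binary. The covariates are $X=(L,U)\in[0,1]^q\times[0,1]^{d-q}$, where $L$ collects the legitimate factors. The case $q=0$ gives ordinary statistical parity.

Put $W=(S,X)$, $\pi(W)=\mathbb P(A=1\mid W)$ and $\mu_a(W)=\mathbb E(Y\mid W,A=a)$. We assume consistency, no unmeasured confounding and positivity, so the CATE is $\tau=\mu_1-\mu_0$. Write $\tau_j(x)=\tau(j,x)$, and let $p_j(x)$ be the joint density of $X=x$ and $S=j$.

A policy $g(W)\in[0,1]$ is a probability of treatment. When treatment costs $t$, its welfare is
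$$\mathcal U_t(g)=\mathbb E[Y^0+\{\tau(W)-t\}g(W)].$$
It is *fair* if $\mathbb E(g\mid L,S=0)=\mathbb E(g\mid L,S=1)$ almost surely. The *price of fairness* over $I=[-T,T]$ is
$$
\mathcal C=\int_I\Big\{\sup_g\mathcal U_t(g)-\sup_{g\text{ fair}}\mathcal U_t(g)\Big\}\,dt .
$$

### 2.2 Motivating Example

Let $q=0$, and let $X$ be uniform and independent of $S$. If $\tau_0=X_1-\frac12$ and $\tau_1=X_2-\frac12$, the two CATEs differ almost everywhere, yet $\mathcal C=0$.

If instead $\tau_1=2\tau_0$, the group means agree, so a constraint on means does not bind. The optimal treatment rates nevertheless differ by $|t|/2$ for $|t|\le\frac12$, and $\mathcal C>0$. Neither a comparison of functions nor a comparison of means answers our question.

### 2.3 Proposed Framework

Fix $s>1$, $0\le q\le d-2$, $0<T\le1/8$ and $M\ge10$. Let $\varepsilon=\varepsilon_n\in[0,1/10]$ and $m=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup-norms of the derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$.

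- **(A1)** For $j=0,1$, $\|\tau_j\|_{C^s}\le M$, $\|p_j\|_{C^s}\le M$ and $p_j\ge1/M$.
- **(A2)** We are given functions $\widehat\pi\in[1/M,1-1/M]$ and $\widehat\mu_a\in[-1,1]$ with $\max_a\|\widehat\pi-\pi\|_\infty\|\widehat\mu_a-\mu_a\|_\infty\le\varepsilon$.
- **(A3)** For all $j$ and $l$, the range of $\tau_j(l,\cdot)$ contains $[-2T,2T]$. Whenever $|\tau_j(x)|\le2T$, some coordinate $i>q$ has $x_i\in[1/M,1-1/M]$ and $|\partial_i\tau_j(x)|\ge1/M$.

The functions in (A2) are treated as fixed and may come from a separate sample. In a randomized trial $\varepsilon=0$. No smoothness of $\pi$ or $\mu_0$ is assumed. The coordinate in (A3) is unknown and may vary with $x$.

We test $\mathcal C=0$ against $\mathcal C\ge\rho$. The *detection boundary* of a model is the infimum of those $\rho$ for which some test has worst-case type I and type II errors summing to less than $1/2$.

Let $F_j(\cdot\mid l)$ and $Q_j(\cdot\mid l)$ be the distribution and quantile functions of $\tau(W)$ given $L=l,S=j$. Put $m_j(l)=\int p_j(l,u)\,du$. For $\omega=(t,l)\in\Omega=I\times[0,1]^q$, the disparity of the optimal policy is $\Delta(\omega)=F_0(t\mid l)-F_1(t\mid l)$.

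**Lemma 2.1.** *We have*
$$
\mathcal C=\int_\Omega\int_0^1\min_j\{m_j(l)|Q_j(y\mid l)-t|\}\,\mathbf 1\{t\text{ lies between }Q_0(y\mid l)\text{ and }Q_1(y\mid l)\}\,dy\,d\omega. \tag{1}
$$
*If $m_j\asymp1$ and each $F_j(\cdot\mid l)$ has density $\asymp1$ on $[-2T,2T]$, then $\mathcal C\asymp\|\Delta\|_2^2$. These conditions follow from (A1) and (A3).*

**Notation.** The constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on $(s,d,q,T,M)$ unless stated otherwise. Statements are for sufficiently large $n$. We write $r_1,r_2,r_3$ for the three exponents in the abstract, in that order, and $\kappa=d-(q+1)/2$.

## 3. Estimation and Inference

Define
$$
H_j(\omega)=\int p_j(l,u)\mathbf 1\{\tau_j(l,u)>t\}\,du,\qquad D=H_1m_0-H_0m_1=m_0m_1\Delta .
$$
By Lemma 2.1 it suffices to estimate $\|D\|_2^2$. We work with $p_j$ and $f_j=\tau_jp_j$, because both can be estimated linearly. The respective responses are $R=\mathbf 1(S=j)$ and $R=\mathbf 1(S=j)\varphi$, where
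$$
\varphi=\widehat\mu_1-\widehat\mu_0+\frac{A(Y-\widehat\mu_1)}{\widehat\pi}-\frac{(1-A)(Y-\widehat\mu_0)}{1-\widehat\pi}.
$$
The variable $\varphi$ is bounded, and
$$
\mathbb E(\varphi\mid W)-\tau=(\pi-\widehat\pi)\left\{\frac{\mu_1-\widehat\mu_1}{\widehat\pi}+\frac{\mu_0-\widehat\mu_0}{1-\widehat\pi}\right\}=O(\varepsilon). \tag{2}
$$

For dyadic $v$, let $\Pi_v$ be the Lebesgue $L_2$ projection onto piecewise polynomials of degree $m$ on the dyadic cubes of side $v$. Derivatives of such functions are taken piecewise, and $\Pi_v(x,x')$ denotes the projection kernel. Choose a dyadic
$$v_0\asymp(\log n/n)^{1/(2s+d)},\qquad\text{and put }\delta=v_0^s.$$
Split the sample into a sufficiently large, fixed number of folds of comparable size.

**Pilot.** On one fold, estimate $p_j$ and $f_j$ by averaging $\Pi_{v_0}(x,X)R$. Fix a finite sup-norm $\delta$-net within the set of pairs $(\tau_j,p_j)$ allowed by the model. Choose from it the pair $(\widehat\tau_j,\widehat p_j)$ for which $\widehat p_j$ and $\widehat f_j=\widehat\tau_j\widehat p_j$ are closest to these averages in sup-norm.

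We call the four functions $p_j-\widehat p_j$ and $f_j-\widehat f_j$ the *residuals*. The event $\mathcal E$ that they are all bounded by $C(\delta+\varepsilon)$ has probability at least $1-1/n$ (Appendix A). If $\varepsilon>\delta$, we use the plug-in statistic of Lemma A.1. Otherwise we expand $D$ around its pilot value $\widehat D_0$.

**Lemma 3.1.** *Assume (A1)–(A3) and $\varepsilon\le\delta$. On $\mathcal E$, uniformly in $\omega$,*
$$
D=\widehat D_0+\sum_\Lambda\Lambda+O(\delta^s),\qquad
\Lambda(\omega)=\int\prod_{i=1}^k\partial^{\alpha_i}h_i(x^{(i)})\,\nu_\omega(dx^{(1)},\dots,dx^{(k)}).
$$
*The number of terms and their degrees $k$ are bounded, and each term has the following properties.*

*(i) Each $h_i$ is a residual, $|\alpha_i|\le m$, and $\sum_i|\alpha_i|\le k-1$.*

*(ii) The signed measure $\nu_\omega$ is determined by the pilot and has bounded total variation. For every dyadic $v$, each marginal $\nu^i_\omega$ of $|\nu_\omega|$ satisfies*
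$$
\Big\|\sum_{\text{dyadic cubes }\square\text{ of side }v}\nu^i_\omega(\square)\,\nu^i_{\omega'}(\square)\Big\|_{L_2(\Omega^2)}\lesssim v^\kappa. \tag{3}
$$

**Correction.** Put $\Psi_{v_0}=\Pi_{v_0}$, and $\Psi_v=\Pi_v-\Pi_{2v}$ for dyadic $v\in[\delta,v_0)$. For a tuple $\mathbf v=(v_1,\dots,v_k)$ of these scales, let $\Lambda_{\mathbf v}$ be $\Lambda$ with each $h_i$ replaced by $\Psi_{v_i}h_i$.

Estimate the $i$-th factor by the average of $\Psi_{v_i}(x,X)R$ over the $i$-th fresh fold, minus $\Psi_{v_i}$ applied to the corresponding pilot function. Substituting these estimates gives $\widehat\Lambda_{\mathbf v}$.

With $v_*=\min_iv_i$, define
$$
B(\mathbf v)=v_*^{-(k-1)}\prod_iv_i^s,\qquad G(\mathbf v)=v_*^\kappa\prod_i(v_0/v_i)^{2s+d}.
$$
Omitting a tuple creates a bias of order at most $B$, while estimating it adds noise of effective order at most $B\sqrt G$. The next lemma shows that one of these is always small, whatever the degree.

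**Lemma 3.2.** *For every $k\ge1$ and $\mathbf v\in[\delta,v_0]^k$,*
$$B(\mathbf v)\min\{1,\sqrt{G(\mathbf v)}\}\le v_0^{(2s+d)r}.$$

We therefore set
$$\widehat D=\widehat D_0+\sum_\Lambda\ \sum_{\mathbf v:\,G(\mathbf v)\le1}\widehat\Lambda_{\mathbf v}.$$
Compute two copies from disjoint folds, with the same pilot, and let
$$\widehat{\mathcal C}=\int_\Omega\widehat D^{(1)}\widehat D^{(2)}\,d\omega.$$

**Theorem 3.3.** *Assume (A1)–(A3). There are constants $c,C>0$ such that, with $\rho_n=(\log n)^C(n^{-2r}+\varepsilon^2)$,*
$$
c\,\mathcal C-\rho_n\le\widehat{\mathcal C}\le C\,\mathcal C+\rho_n \tag{4}
$$
*with probability tending to one uniformly over the model. Hence the test that rejects when $\widehat{\mathcal C}>\rho_n$ has uniformly vanishing errors for $\mathcal C=0$ against $\mathcal C\ge3\rho_n/c$.*

Above the boundary, (4) also determines the price of fairness within a constant factor.

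## 4. Lower Bounds and the Fairness–Welfare Tradeoff

**Theorem 4.1.** *In the model (A1)–(A3) with $\widehat\pi\equiv1/2$, the detection boundary is at least*
$$
c\left\{n^{-2r_1}+n^{-2r_2}+n^{-2r_3}(\log n)^{-2s}+\varepsilon^2\right\}.
$$
*The first three terms are already necessary in a randomized trial with binary outcomes and known uniform covariates.*

Each exponent reflects a different way in which a trade-off can be hidden.

- The exponent $r_1$ comes from small shifts in the *mean* effect along level sets. It is the classical testing exponent in dimension $q+1$.
- The exponent $r_2$ comes from changes in the *dispersion* of the effect along level sets.
- The exponent $r_3$ comes from ripples in the CATE that are finer than the accuracy with which its level sets can be located.

The last mechanism becomes stronger as the slope of the CATE decreases, which leads to the following result.

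**Theorem 4.2.** *In the model (A1)–(A2), the detection boundary is at most*
$$C\{(\log n/n)^{2s/(2s+d)}+\varepsilon^2\}.$$
*If $\widehat\pi\equiv1/2$, then for every $\eta>0$ it is at least*
$$c_\eta\{n^{-2s/(2s+d)-\eta}+\varepsilon^2\}.$$

Since $r>s/(2s+d)$, regular heterogeneity in treatment effects makes the trade-off polynomially easier to detect, provided that nuisance error does not dominate.

## 5. Discussion

Under a crossing condition, one can learn whether parity costs welfare much faster than one can learn the CATE. Nuisance error enters only through the square of a product of errors.

The results have several limitations. The bounds under (A3) match up to logarithms, and those of Theorem 4.2 up to $n^{o(1)}$. The test uses $s$, $M$ and $\varepsilon$, and its pilot searches a finite net, so we make no claim of adaptivity or computational efficiency. The covariate densities are assumed to be as smooth as the CATE. Two of the lower-bound constructions need two non-legitimate covariates, and the case $q=d-1$ remains open. So does the sharp boundary for a null hypothesis that tolerates a positive price.

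# Appendix

## A. Projections, the Pilot and the Plug-in Statistic

Equivalence of norms on polynomials gives $\|\partial^\alpha\Pi_vh\|_\infty\lesssim v^{-|\alpha|}\|h\|_\infty$. Applying this on each cube to $h$ minus its Taylor polynomial gives
$$\|\partial^\alpha(h-\Pi_vh)\|_\infty\lesssim v^{s-|\alpha|}\|h\|_{C^s},\qquad|\alpha|\le m.$$
Consequently, if $\|h\|_{C^s}\lesssim1$ and $\|h\|_\infty\lesssim\delta$, then
$$
\|\partial^\alpha\Psi_vh\|_\infty\lesssim v^{s-|\alpha|},\qquad
\Big\|\partial^\alpha\Big(h-\sum_v\Psi_vh\Big)\Big\|_\infty\lesssim\delta^{s-|\alpha|},\qquad
\|\partial^\alpha h\|_\infty\lesssim v_0^{s-|\alpha|}\le\delta^{1-|\alpha|}. \tag{5}
$$

On each cube, the coefficients of the pilot averages in a fixed rescaled polynomial basis are sample means of variables whose size and variance are $O(v_0^{-d})$. By Bernstein's inequality and a union bound, all their deviations are $O(\{\log n/(nv_0^d)\}^{1/2})=O(\delta)$ with probability at least $1-1/n$. The bias is $O(\delta+\varepsilon)$ by (2). Passing to the closest element of the net preserves this order. This proves the claim about $\mathcal E$, and on $\mathcal E$ we also have $\|\widehat\tau_j-\tau_j\|_\infty\lesssim\delta+\varepsilon$.

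**Lemma A.1.** *Under (A1) and (A2) alone, a plug-in statistic satisfies (4) on $\mathcal E$ with $\rho_n=C(\delta+\varepsilon)^2$.*

*Proof.* Put
$$J(a,b)=\int_I\{(a-t)_++(b-t)_+-(a+b-2t)_+\}\,dt,\qquad\mathcal C'=\iint J(Q_0,Q_1)\,dy\,dl.$$
By (1), $\mathcal C'\asymp\mathcal C$. The function $J$ is nonnegative with Lipschitz gradient, so $|\nabla J|^2\lesssim J$ and $\sqrt J$ is Lipschitz. Let $\widehat{\mathcal C}$ be $\mathcal C'$ evaluated at the pilot. Then
$$\big|\widehat{\mathcal C}^{1/2}-(\mathcal C')^{1/2}\big|\lesssim\max_j\sup_l\|\widehat Q_j(\cdot\mid l)-Q_j(\cdot\mid l)\|_2.$$

The last norm is a $W_2$ distance. It is at most $\|\widehat\tau_j-\tau_j\|_\infty$ plus a constant times the $W_2$ distance between the true and pilot conditional laws of $U$.

Peyre (2018) shows that $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$. For densities bounded below on a cube, Poincaré's inequality bounds the right side by a constant times their $L_2$ distance. The display is therefore $O(\delta+\varepsilon)$, which gives (4). ∎

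## B. Proofs

### B.1 Proof of Lemma 2.1

Given $L=l$, a fair policy treats the same fraction of both groups. Within a group it is best to treat those with the largest effects, randomizing ties. Since $\sum_jm_j\{Q_j(y)-t\}$ is nondecreasing in $y$, the best fair gain is $\int_0^1[\sum_jm_j\{Q_j(y)-t\}]_+\,dy$. The unconstrained gain is $\int_0^1\sum_jm_j\{Q_j(y)-t\}_+\,dy$. Formula (1) follows from
$$a_++b_+-(a+b)_+=\min(|a|,|b|)\mathbf 1(ab<0).$$

Under the density bounds, $|Q_j(y)-t|\asymp|y-F_j(t)|$ for all $t\in I$ and $y\in(0,1)$. This is immediate when $|Q_j(y)|\le2T$, and otherwise both sides are of order one. The indicator in (1) restricts $y$ to the interval between $F_0(t)$ and $F_1(t)$. The inner integral is thus $\asymp\Delta(\omega)^2$.

Finally assume (A1) and (A3). Gradients are uniformly Hölder continuous. Hence each point with $|\tau_j|\le2T$ has a neighborhood of fixed radius on which one derivative $\partial_i\tau_j$, $i>q$, has constant sign and magnitude in $[1/(2M),M]$. The coordinate $x_i$ stays away from $0$ and $1$ there.

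Cover the band by boundedly many such neighborhoods and change variables along coordinate $i$. This gives the upper density bound. For the lower bound at a level $t$, apply the same change of variables near one point of the fiber where $\tau_j=t$. ∎

### B.2 Proof of Lemma 3.1

Drop the group index and write
$$
H=\widehat H+\int(p-\widehat p)\mathbf 1(\widehat\tau>t)\,du+\int p\{\mathbf 1(\tau>t)-\mathbf 1(\widehat\tau>t)\}\,du. \tag{6}
$$
The middle term has the required form with $k=1$. We expand the last term.

*Reduction to lines.* Take a small constant $c_0$ and a fixed smooth partition of unity whose members $\chi$ have supports of diameter at most $c_0/4$. The indicators in (6) differ only where $|\widehat\tau-t|\lesssim\delta$. So only those $\chi$ matter whose support contains a point $x^0$ with $|\widehat\tau(x^0)|\le2T$.

The pilot satisfies (A1) and (A3). Hence there is a coordinate $i>q$ such that $|\partial_i\widehat\tau|\ge1/(2M)$ and $0<x_i<1$ within distance $c_0$ of $x^0$.

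Integrate first along lines in direction $i$ inside the fiber $L=l$. A line contributes only if it contains a root $\widehat x$ of $\widehat\tau=t$ within distance $c_0/2$ of $x^0$. On such a line, let $y$ be the signed distance from $\widehat x$, oriented so that $\widehat\tau$ increases.

By (5), $\tau-\widehat\tau$ tends to zero in $C^1$. Thus $\tau$ also increases, and $\tau=t$ at a unique $y^*=O(\delta)$. The line contributes $\int_{y^*}^0\chi p\,dy$.

*A polynomial approximation to the root.* Write $(\tau-t)p=\phi+h$, where
$$\phi=(\widehat\tau-t)\widehat p,\qquad h=(f-\widehat f)-t(p-\widehat p).$$
Then $\phi(0)=0$ and $\phi'(0)\gtrsim1$. Let $P$ be the Taylor polynomial of $\phi+h$ at $0$ of degree $m$, so that $P(y^*)=O(\delta^s)$. Define
$$y_0=0,\qquad y_{b+1}=y_b-P(y_b)/\phi'(0).$$
For $|y|\lesssim\delta$, (5) gives $|P'(y)-\phi'(0)|\lesssim v_0^{s-1}$. The iterates therefore remain $O(\delta)$ and satisfy
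$$|y_{b+1}-y^*|\lesssim v_0^{s-1}|y_b-y^*|+\delta^s.$$
Since $\delta v_0^{s(s-1)}=\delta^s$, the iterate $\bar y=y_{\lceil s\rceil}$ equals $y^*+O(\delta^s)$. Hence
$$
\int_{y^*}^0\chi p\,dy=-\sum_{b=0}^m(\chi p)^{(b)}(0)\frac{\bar y^{\,b+1}}{(b+1)!}+O(\delta^s). \tag{7}
$$

*Counting derivatives.* Substitute $p=\widehat p+(p-\widehat p)$. The sum in (7) becomes a polynomial of bounded degree in the derivatives of the residuals at $\widehat x$. Its coefficients are bounded and determined by the pilot.

Give a residual derivative of order $b$ the weight $1-b$, and add weights in products. Suppose every monomial of $y$ has weight at least one. Then the same holds for $h^{(b)}(0)y^b$ when $b\ge0$, and for $\phi^{(b)}(0)y^b$ when $b\ge1$. By induction it holds for $\bar y$, and hence for the sum in (7). A monomial with $k$ factors thus has at most $k-1$ derivatives in total.

Now integrate over the lines and sum over $\chi$. To obtain $D$, multiply the expansion of $H_j$ by
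$$m_{1-j}=\widehat m_{1-j}+\int(p_{1-j}-\widehat p_{1-j})\,du.$$
This adds at most one factor, which has no derivative. Property (i) follows.

*The measures.* Up to a constant, each marginal is dominated by a measure of one of two kinds.

The first is the image of $(d-q-1)$-dimensional Lebesgue measure under the map from a line to its root $\widehat x$. It gives mass $O(v^{d-q-1})$ to a cube of side $v$ and is supported on $\{L=l,\widehat\tau=t\}$. The sum in (3) is then $O(v^{d-q-1})\mathbf 1(|\omega-\omega'|\le Cv)$, which has norm $O(v^\kappa)$.

The second is Lebesgue measure on the fiber $L=l$. The sum is then $O(v^{d-q})\mathbf 1(|l-l'|\le Cv)$, which has norm $O(v^{d-q/2})=O(v^\kappa)$. ∎

### B.3 Proof of Lemma 3.2

Put $\sigma=s-1$ and $z=\kappa/(2s+d)\in(0,1)$, and define
$$E_k=\frac{1+k\sigma}{1-z/k},\qquad E=\min(E_1,E_2,s^2)=(2s+d)r.$$

We first show that $E_k\ge E$ for $k\ge3$. Cross-multiplying shows that $E_k<E_2$ is equivalent to
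$$z>\frac{2k\sigma}{1+(k+2)\sigma}.$$
In that case $z<1$ forces $\sigma<1$, and substitution gives $E_k>1+(k+2)\sigma\ge(1+\sigma)^2=s^2$.

Next write $v_i=v_0^{1+x_i}$ with $x_i\in[0,\sigma]$. Put $x=\max_ix_i$ and $\Sigma=\sum_ix_i\in[x,kx]$. Then $B=v_0^{\mathsf b}$ and $G=v_0^{-\mathsf g}$, where
$$
\mathsf b=1+k\sigma+s\Sigma-(k-1)x,\qquad \mathsf g=(2s+d)\{\Sigma-z(1+x)\}.
$$
We must show that $\max(\mathsf b,\mathsf b-\mathsf g/2)\ge E$. If $x=\sigma$, then $\Sigma\ge\sigma$ gives $\mathsf b\ge s^2$, which suffices.

If $\mathsf g<0$, increase $x$ and $\Sigma$ by the same amount until $\mathsf g=0$ or $x=\sigma$. This preserves $x\le\Sigma\le kx$. It also decreases $\mathsf b-\mathsf g/2$, whose rate of change is $-(k-1)-(q+1)/4$. It therefore remains to prove $\mathsf b\ge E$ on the polygon
$$\{0\le x\le\sigma,\ \ x\le\Sigma\le kx,\ \ \Sigma\ge z(1+x)\}.$$

The function $\mathsf b$ is affine, so we check the vertices. There are at most two with $x<\sigma$:

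- At $\Sigma=x=z(1+x)$, we have $\mathsf b=s(1+x)+(k-1)(\sigma-x)\ge E_1$.
- At $\Sigma=kx=z(1+x)$, we have $\mathsf b=(1+k\sigma)(1+x)=E_k$. ∎

### B.4 Proof of Theorem 3.3

If $\varepsilon>\delta$, Lemma A.1 applies. Otherwise condition on a pilot for which $\mathcal E$ holds. Put $\eta_n=v_0^{(2s+d)r}\asymp(\log n/n)^r$, and note that $\delta^s\le\eta_n$. There are at most $(\log n)^C$ pairs $(\Lambda,\mathbf v)$.

*Bias.* There are three sources beyond the remainder in Lemma 3.1.

First, replace each $h_i$ by $\sum_v\Psi_vh_i$, one factor at a time. By (5) and Lemma 3.1(i), each step changes $\Lambda$ by at most
$$C\delta^{s-|\alpha_i|}\prod_{i'\ne i}\delta^{1-|\alpha_{i'}|}\lesssim\delta^s.$$

Second, an omitted tuple has $|\Lambda_{\mathbf v}|\lesssim B(\mathbf v)\le\eta_n$, by (5) and Lemma 3.2.

Third, consider a retained tuple. By (2), its $i$-th estimated factor has mean $\partial^{\alpha_i}\Psi_{v_i}(h_i+b_i)$ for some $b_i$ with $\|b_i\|_\infty\lesssim\varepsilon\le\delta$. The factors are independent, so
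$$|\mathbb E\widehat\Lambda_{\mathbf v}-\Lambda_{\mathbf v}|\lesssim\varepsilon(\delta/v_*)^{k-1}\le\varepsilon.$$

*Covariance.* The mean of the $i$-th factor is $O(\delta v_i^{-|\alpha_i|})$. The kernel $\partial_x^{\alpha_i}\Psi_{v_i}(x,x')$ is $O(v_i^{-d-|\alpha_i|})$, and it vanishes unless $x$ and $x'$ share a dyadic cube of side $2v_i$. Since $1/n\lesssim\delta^2v_0^d$, the covariance of the factor at $x$ and $x'$ is bounded in absolute value by
$$
C\delta^2v_i^{-2|\alpha_i|}(v_0/v_i)^d\left\{\mathbf 1(x,x'\text{ share a cube of side }2v_i)+v_i^d\right\}. \tag{8}
$$

The covariance of a product of independent factors is a sum over nonempty sets $\mathcal J\subseteq\{1,\dots,k\}$. Indices in $\mathcal J$ contribute covariances, and the others contribute products of means.

Choose $i_0\in\mathcal J$ with the smallest scale. Bound the braces in (8) by $2$ for $i\ne i_0$, and use (3) for $i_0$. The contribution of $\mathcal J$ to the covariance kernel of $\widehat\Lambda_{\mathbf v}$ then has $L_2(\Omega^2)$ norm at most
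$$
C\delta^{2k}v_*^{-2(k-1)}\,v_{i_0}^\kappa\prod_{i\in\mathcal J}(v_0/v_i)^d
\le C\delta^{2k}v_*^{-2(k-1)}\,v_*^\kappa\prod_{i=1}^k(v_0/v_i)^d=CB^2G.
$$
The inequality is clear if $v_{i_0}=v_*$. Otherwise an index of scale $v_*$ lies outside $\mathcal J$, and we use $v_{i_0}^\kappa\le v_0^\kappa\le v_*^\kappa(v_0/v_*)^d$. For retained tuples, $B^2G\le\eta_n^2$ by Lemma 3.2.

*Conclusion.* Let $\bar D$ and $\Gamma$ be the mean and the covariance operator of $\widehat D$. The covariance operator of a sum of $N$ random elements is at most $N$ times the sum of their covariance operators, in the semidefinite order. Thus
$$\|\bar D-D\|_2\le\xi,\qquad\|\Gamma\|_{\rm HS}\le\xi^2,\qquad\text{where }\xi=(\log n)^C(\eta_n+\varepsilon).$$

The statistic $\widehat{\mathcal C}$ has mean $\|\bar D\|_2^2$ and variance
$$2\langle\bar D,\Gamma\bar D\rangle+\|\Gamma\|_{\rm HS}^2\le2\xi^2\|\bar D\|_2^2+\xi^4.$$
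By Chebyshev's inequality, with probability at least $1-1/\log n$,
$$\big|\widehat{\mathcal C}-\|\bar D\|_2^2\big|\le\tfrac12\|\bar D\|_2^2+2\xi^2\log n.$$
Since $\|D\|_2^2\asymp\mathcal C$, this proves (4). ∎

### B.5 Proofs of Theorems 4.1 and 4.2

The upper bound in Theorem 4.2 follows from Lemma A.1. For each lower bound we construct a prior on $\{\mathcal C=0\}$ and a prior on $\{\mathcal C\ge\rho\}$ whose data mixtures are within $1/4$ in total variation.

**Common setup.** Let $X$ be uniform, and let $S$ and $A$ be fair coins, all independent. Let $Y\in\{-1,1\}$ have conditional mean $A\tau_S(X)$.

In Steps 1 and 2 we take the sample size to be Poisson with mean $2n$. A test based on $n$ observations can be run in this experiment with an additional error $o(1)$. Data from disjoint regions or different groups are now independent. In one region and group, the likelihood ratios of $\tau$ and $\tau'$ relative to a reference $\tau_{\rm ref}$ satisfy
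$$
\mathbb E_{\rm ref}(\mathcal L_\tau\mathcal L_{\tau'})=\exp\left\{\frac n2\int\frac{(\tau-\tau_{\rm ref})(\tau'-\tau_{\rm ref})}{1-\tau_{\rm ref}^2}\,dx\right\}. \tag{9}
$$
Here $\mathcal L_\tau$ is the product of $(1+Y\tau)/(1+Y\tau_{\rm ref})$ over treated units. With this definition, (9) also holds for complex $\tau,\tau'$.

Start from $\tau^\circ(x)=x_d-\frac12$. For an integer $1/v$, a *cell* is a grid cube of side $v$ contained in $\{|\tau^\circ|\le T\}$. A *block* consists of the cells that share their first $q$ coordinates and their last coordinate. There are $\asymp v^{-(q+1)}$ blocks, each with $N=v^{-(d-q-1)}$ cells. In a cell with center $x_c$, write $x=x_c+vw$, so that $\tau^\circ=t_c+vw_d$.

Our perturbations of $\tau^\circ$ are supported inside cells and tend to zero in $C^1$. Hence, for $|y|\le\frac12$, the equation $\tau=t_c+vy$ has a unique root $w_d^*$ in the cell. Define the cell's *profile* by
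$$\Theta(w_1,\dots,w_q,y)=v\int w_d^*\,dw_{q+1}\cdots dw_{d-1}.$$
Then $F_j(t\mid l)$ equals $t_c+\frac12$ plus the average profile over the corresponding block.

Each construction specifies two priors on a cell, called types $0$ and $1$, such that *all functions of type $b$ have the same profile $\Theta_b$*. Independently for each block, give group $0$ a uniformly random type. Give group $1$ the same type under the null and the opposite type under the alternative. Given the types, draw all cells independently.

Under the null, $F_0=F_1$ identically, so $\mathcal C=0$. Under the alternative, the density bounds of Lemma 2.1 hold by $C^1$ closeness to $\tau^\circ$. Therefore
$$\mathcal C\asymp\|\Theta_1-\Theta_0\|_2^2. \tag{10}$$

**Step 1: the exponents $r_1$ and $r_2$.** Type $0$ is $\tau^\circ$. Type $1$ is $t_c+v\{w_d+\theta\psi(w)\}$, with $\psi\ne0$ smooth and compactly supported in the open cell. We use two versions, indexed by $k$.

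- For $k=1$, take $\psi\ge0$ and $\theta=cv^{s-1}$.
- For $k=2$, take $\psi$ odd in $w_{d-1}$ and $\theta=\pm cv^{s-1}$ with a fair random sign. Since $d-1>q$, reflection in $w_{d-1}$ shows that both signs give the same profile.

For small $c$, (A1) and (A3) hold. The root is
$$w_d^*=y-\theta\psi+\theta^2\psi\,\partial_d\psi+O(|\theta|^3),$$
with $\psi$ and its derivative evaluated at $w_d=y$.

For $k=1$, the linear term survives integration over $w_{q+1},\dots,w_{d-1}$. For $k=2$, it vanishes, and the quadratic term integrates to $\frac12\theta^2\partial_y\int\psi^2$. This is not identically zero, because $\psi\neq0$ has compact support. So (10) gives $\mathcal C\asymp v^{2+2k(s-1)}$.

Let $P_0$ and $P_1$ be the laws of one group's data in one block under the two types. By (9) and $\cosh x\le e^{x^2/2}$,
$$\chi^2(P_1\Vert P_0)\le\exp\{CN(nv^{2s+d})^k\}-1.$$
The null and alternative laws of the block are
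$$\tfrac12(P_0\otimes P_0+P_1\otimes P_1)\qquad\text{and}\qquad\tfrac12(P_0\otimes P_1+P_1\otimes P_0).$$
They differ by $\frac12(P_1-P_0)^{\otimes2}$, and the first dominates $\frac12P_0\otimes P_0$. The $\chi^2$ divergence of the second from the first is thus at most $\frac12\chi^2(P_1\Vert P_0)^2$.

Choose $v\asymp n^{-1/(2s+d-\kappa/k)}$ so that $(nv^{2s+d})^k\le c'v^\kappa$. Since $Nv^\kappa=v^{(q+1)/2}$, the divergences sum to $O(c'^2)$ over the blocks. For small $c'$, the total variation is at most $1/4$. Finally,
$$\frac{1+k(s-1)}{2s+d-\kappa/k}=r_k,\qquad k=1,2.$$

**Step 2: the exponent $r_3$ and the case of small slope.** Fix $\zeta\in(0,s-1]$; constants in this step may depend on $\zeta$. Take $v\asymp n^{-1/(2s+d)}$ and $K=\lceil2\log_2n\rceil$, and put
$$
\beta=v^{s-1-\zeta},\qquad\lambda=cv^\zeta/K,\qquad\gamma=c(v\lambda)^s/\beta.
$$
Then $\gamma/(v\lambda)\to0$. We construct perturbations of $\tau^\circ$ as above and take the CATE to be $\beta$ times the result. In this step, $\pi$ denotes the numerical constant.

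Let $\Xi$ be smooth, compactly supported in the open cell, and equal to $w_{d-1}$ on $[-\frac14,\frac14]^d$. Let $\Phi_\theta$ be the flow of the vector field
$$-\partial_d\Xi\,e_{d-1}+\partial_{d-1}\Xi\,e_d .$$
This field is divergence free and does not move $L$. Hence $\Phi_\theta$ preserves Lebesgue measure on every fiber. Near the center of the cell it is translation by $\theta e_d$.

Take a smooth $\psi\ge0$, $\psi\neq0$, supported in $[-\frac18,\frac18]^d$, and define
$$
\tau_\pm(w)=t_c+vw_d\pm\gamma\psi(w)\cos(w_d/\lambda),
$$
$$
\tau^\theta(w)=t_c+v(\Phi_\theta w)_d+\gamma\psi(w+\theta e_d)\cos(w_d/\lambda).
$$
At the points $\theta_J=\pi\lambda J$, $0\le J\le K$, we have
$$
\tau^{\theta_J}=\tau_+\circ\Phi_{\theta_J}\quad(J\text{ even}),\qquad
\tau^{\theta_J}=\tau_-\circ\Phi_{\theta_J}\quad(J\text{ odd}). \tag{11}
$$
The two types are the laws of $\tau^{\theta_J}$ when $J$ is Binomial$(K,\frac12)$ conditioned to be even, respectively odd. By (11), the profile depends only on the type.

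*Membership in the model.* The flow part of $\beta(\tau^{\theta_J}-\tau^\circ)$ has $C^s$ norm $O(\beta v^{1-s}\theta_J)=O(c)$ in the variable $x$. The oscillating part has norm $O(\beta\gamma(v\lambda)^{-s})=O(c)$. Thus (A1) holds for small $c$. Moreover, $\tau^{\theta_J}-\tau^\circ$ has $C^1$ norm $O(\theta_J+\gamma/(v\lambda))\to0$. In particular, (A3) holds when $\beta=1$.

*Separation.* The roots for $\tau_\pm$ are, uniformly,
$$w_d^*=y\mp(\gamma/v)\psi\cos(y/\lambda)+o(\gamma/v).$$
Hence $\|\Theta_1-\Theta_0\|_2\asymp\gamma$. By (1) and $\beta I\subseteq I$, multiplying both CATEs by $\beta$ leaves at least a fraction $\beta^2$ of the price. It also preserves the identity $F_0=F_1$ under the null. Under the alternative, therefore,
$$
\mathcal C\gtrsim\beta^2\gamma^2\asymp\big(v^{1+\zeta}/K\big)^{2s}. \tag{12}
$$

*Indistinguishability.* The cosine in $\tau^\theta$ does not involve $\theta$. So each $\theta$-derivative of $\beta\tau^\theta$ of fixed positive order is $O(\beta v)$.

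Let $\widetilde\tau^\theta$ be the Taylor polynomial of $\beta\tau^\theta$ at $\theta=0$. Choose its degree fixed and so large that the error is at most $n^{-3}$ for real $|\theta|\le v^\zeta$. Using it in place of $\beta\tau^\theta$ changes the law of a cell by $O(n^{-2})$ in total variation.

For complex $|\theta|\le v^\zeta$, we have $|\widetilde\tau^\theta-\beta\tau^\circ|\lesssim v^s$. By (9) with reference $\beta\tau^\circ$,
$$\mathbb E|\mathcal L_{\widetilde\tau^\theta}|^2\le\exp(Cnv^{2s+d})\lesssim1.$$
For each data set, $\mathcal L_{\widetilde\tau^\theta}=\sum_bc_b\theta^b$ is a polynomial in $\theta$. Cauchy's formula gives $\mathbb E|c_b|\lesssim v^{-\zeta b}$, uniformly in $b$.

The difference between the likelihood ratios of the two types is
$$
2^{1-K}\sum_{J=0}^K(-1)^J\binom KJ\mathcal L_{\widetilde\tau^{\theta_J}}.
$$
This finite difference annihilates all powers $b<K$. For small $c$ we have $\theta_J\le v^\zeta/2$, so its $L_1$ norm is $O(\sum_{b\ge K}2^{-b})=O(n^{-2})$. There are $O(n)$ cells. Hence the data laws under any two assignments of types are within $O(1/n)$ in total variation.

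Taking $\zeta=s-1$ gives $\beta=1$, and (12) becomes $n^{-2r_3}(\log n)^{-2s}$, as required in Theorem 4.1. Taking $\zeta$ small enough in terms of $\eta$ gives the first term of the lower bound in Theorem 4.2.

**Step 3: the nuisance term.** The null is the randomized trial with $\tau_0=\tau_1=\tau^\circ$. For the alternative, change group $1$ only. Let $\varsigma(x)$ take independent fair signs on the cubes of a fine grid. With $e=\varepsilon/2$, set
$$
\pi=\tfrac12+e\varsigma,\qquad\mu_a=a(\tau^\circ-e)+\tfrac14\varsigma+\tfrac12e.
$$
Then $\tau_1=\tau^\circ-e$. Assumptions (A1)–(A3) hold, and $\mathcal C\asymp\varepsilon^2$ by Lemma 2.1.

Averaging over the sign gives
$$\mathbb E\pi=\tfrac12,\qquad\mathbb E(\pi\mu_1)=\tfrac12\tau^\circ,\qquad\mathbb E\{(1-\pi)\mu_0\}=0,$$
exactly as under the null. The two laws of the sample therefore coincide on the event that no two covariate vectors share a grid cube. As the grid is refined with $n$ fixed, the probability of this event tends to one. This gives the term $\varepsilon^2$ in both theorems.

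Taking the largest of the lower bounds completes the proofs. ∎
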